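# Distribution Recovery in the Rectified Fisher-Bingham Model for Sparse Compositional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the prevalence of zeros affects the number of observations needed to estimate a rectified and renormalized Fisher-Bingham distribution. With $p$ components, the model has about $p^2/2$ identifiable parameters, however sparse the compositions are. We consider $n\ge p\ge3$ observations whose number of positive components has root mean square at most $s$, where $2\le s\le p$. We assume that the parameter norms are at most $B$, a sufficiently large fixed power of $n$, and that the latent direction has a positive coordinate with probability at least $B^{-s}$. We prove that the minimax Kullback-Leibler risk is $\min\{p^2/n,\ s\sqrt{p/n}\}$, up to a factor of order $\log^2 n$. Apart from logarithms, a fixed small risk therefore requires $p\min(p,s^2)$ observations, which is nearly linear in $p$ when each sample contains few taxa. No sparsity or rank condition is placed on the parameters. The saving arises because every such distribution is within divergence $\varepsilon$ of a latent factor model with $s^2/\varepsilon$ factors, again up to logarithms. The same minimax rate holds for the multivariate Tobit model with polynomially bounded mean, covariance, and precision. The estimator is a Bayesian mixture, and we do not show that it can be computed efficiently.

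## 1 Introduction

Microbiome studies at fine taxonomic resolution can record thousands of taxa, of which any one sample contains only a small fraction. A joint model with unrestricted dependence has a parameter for every pair of taxa, and most pairs are seldom or never observed together. Investigators therefore aggregate taxa or assume that the dependence is driven by a few latent factors (Warton et al., 2015; Schwob and Datta, 2026). It is useful to know how much data would be needed without either step.

The rectified and renormalized Fisher-Bingham (RRFB) model of Han et al. (2026) provides a setting for this question. Its $p(p+3)/2-1$ parameters are identifiable, and it generates zeros and positive abundances by a single mechanism. In their simulations, the expected log-score difference was almost unaffected by zero prevalence. At $p=20$ and $n=1000$ it lay between 0.118 and 0.120 in all four configurations, close to the value $229/2000$ suggested by counting parameters. We ask whether this insensitivity persists as compositions become sparse. Zeros hide information about the parameters, but they also leave less to predict.

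The closest results concern Gaussian vectors. Estimating an uncensored Gaussian distribution to total variation error $\varepsilon$ takes about $p^2/\varepsilon^2$ observations (Ashtiani et al., 2018). For rectified Gaussian vectors, Wu et al. (2019) obtained a bound quadratic in $p$ when the means are nonnegative. Jalal et al. (2023) allowed arbitrary means, again with quadratic dependence on $p$. Bhattacharyya et al. (2025) estimated the latent Gaussian law under coordinatewise censoring, with a bound that is quadratic in $p$ and grows as pairs of coordinates are observed less often. Nearly linear sample sizes are known for distributions on pairs when low rank is assumed (Jain and Orlitsky, 2020). We know of no earlier result in which sparsity of the observations removes the quadratic dependence for an unrestricted latent covariance.

We show that it does so in the RRFB model. Suppose that the parameters are polynomially bounded and the valid latent region is not too rare. Up to logarithms, compositions with about $s$ positive components can then be estimated to log-score error $\varepsilon\le1$ from $\min\{p^2/\varepsilon,\ ps^2/\varepsilon^2\}$ observations, and no estimator needs fewer. At a fixed accuracy, zeros begin to help when $s$ falls below $\sqrt p$. The main step is an approximation theorem showing that a factor structure need not be assumed, since the observed distribution nearly has one already. Udell and Townsend (2019) made a related point about entrywise approximation of matrices, whereas we approximate a joint distribution in Kullback-Leibler divergence.

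## 2 Review of the RRFB Model

Let $\sigma$ be surface measure on the unit sphere $\mathcal S^{p-1}$, where $p\ge2$. A parameter $\theta=(A,\gamma)$ consists of a symmetric matrix $A$ with smallest eigenvalue zero and a vector $\gamma\in\mathbb R^p$. The Fisher-Bingham law $P_\theta$ has density proportional to
$$e_\theta(z)=\exp(-z^\top Az+\gamma^\top z).$$
The valid region is $\mathcal E=\{z\in\mathcal S^{p-1}:z^+\ne0\}$, where $z^+$ is the componentwise positive part. An RRFB square-root composition is $Y=Z^+/\|Z^+\|$, with $Z$ drawn from $P_\theta$ conditioned on $\mathcal E$. Densities of $Y$ are taken with respect to $\mu$, the sum of the surface measures on the faces of the nonnegative spherical orthant, with unit mass at each vertex.

The *richness* $R(y)$ is the number of positive components of $y$. Let $F_y$ be the span of $y$ and the coordinate vectors of its zero components, so that $\dim F_y=p-R(y)+1$. The latent preimage of $y$ lies in the unit sphere of $F_y$. Let $\nu_y$ be the surface measure of that sphere, restricted to the preimage and weighted by $\|z^+\|^{R(y)-1}$. This is the block-norm measure of Han et al. (2026, Web Appendix A) after the substitution $\delta=\|z^+\|^2$. For a nonnegative function $\varphi$, write $\mathcal T\varphi(y)=\int\varphi\,d\nu_y$. Their disintegration formula gives
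$$\int\mathcal T\varphi\,d\mu=\int_{\mathcal E}\varphi\,d\sigma,\qquad f_\theta=\frac{\mathcal Te_\theta}{\int_{\mathcal E}e_\theta\,d\sigma},\tag{1}$$
where $f_\theta$ is the RRFB density.

Our bounds involve three summaries of the parameter,
$$\|\theta\|=\|A\|_{\rm op}+\|\gamma\|,\qquad s_\theta=\{\mathbb E_\theta R(Y)^2\}^{1/2},\qquad \ell_\theta=-\log P_\theta(\mathcal E).$$
The kernel $e_\theta$ varies by a factor of at most $e^{2\|\theta\|}$ and $\mathcal E$ contains a hemisphere, so $\ell_\theta\le2\|\theta\|+1$. The risk of an estimator $\widehat f$ is its mean expected log-score difference, $\mathbb E_\theta D_{\rm KL}(f_\theta\|\widehat f)$.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $\phi_{m,\Sigma}$ for the $N(m,\Sigma)$ density, and $\xi$ and $\xi'$ for independent standard Gaussian vectors.

## 3 Latent Factor Approximation

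We first fix a reference density $g$. It is generated by choosing the richness uniformly from $\{1,\dots,p\}$, choosing a face with that richness uniformly, and choosing a uniform point on the face.

Let $m\in\mathbb R^p$ and $V\in\mathbb R^{p\times r}$, and let $\tau=2^{-a}$ and $\eta=2^{-b}$ for positive integers $a$ and $b$. Let $\varphi$ be the Lebesgue density of $m+VU+\sqrt2\,\tau\xi$, where the factor vector $U$ is uniform on $\mathcal S^{r-1}$. We call
$$q=\frac{\mathcal T\varphi+\eta g}{\int_{\mathcal E}\varphi\,d\sigma+\eta}\tag{2}$$
an *$r$-factor density*. It is obtained by conditioning a factor model on the valid region, rectifying and renormalizing, and mixing with $g$. It has $p(r+1)$ continuous parameters.

**Theorem 1 (Factor approximation).** *Let $\theta$ be any RRFB parameter, and put $\Lambda=\log\{p(2+\|\theta\|)\}$. For every $r\ge1$, there is an $r$-factor density $q$ such that*
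$$D_{\rm KL}(f_\theta\|q)\le\frac{C\Lambda\,(s_\theta\Lambda+\ell_\theta+\log r)^2}{r}.\tag{3}$$

The dimension enters (3) only through $\Lambda$, and $A$ may be dense with full numerical rank. The proof represents the latent law by a Gaussian vector and replaces that vector by a random $r$-dimensional section. Observing a composition of richness $R$ confines the Gaussian vector, at the relevant resolution, to a set of probability at least about $e^{-H}$, with $H$ of order $R\Lambda+\ell_\theta+\log r$. A random section changes the logarithm of this probability by about $H^2/r$ on average.

The idea that random subspaces sample sets of moderately small measure is due to Raz (1999) and Klartag and Regev (2011). We need a bound on the expected logarithm that holds for every $r$, and we derive one in Web Appendix A. Web Appendix B gives the proof of Theorem 1.

## 4 Minimax Log-Score Risk

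### 4.1 An Adaptive Estimator

We use the averaged Bayes predictive density of Barron (1987); see also Yang and Barron (1999) and Catoni (2004). Let $w_j=1/\{j(j+1)\}$ for $j\ge1$. The prior $\pi$ is an equal mixture of two parts.

1. Draw $r$, $a$, and $b$ independently from $w$. Draw $m$ uniformly from the ball of radius 2 about the origin, give $V$ independent standard normal entries, and form (2).
2. Draw $j$ from $w$. Draw $\theta$ uniformly from a maximal $1/n$-separated subset of $\{\theta:\|\theta\|\le j\}$, and form $f_\theta$.

Let $\widehat f_i$ be the posterior predictive density given the first $i$ observations, and set $\widehat f=(n+1)^{-1}\sum_{i=0}^n\widehat f_i$. This estimator depends only on the data.

**Theorem 2 (Adaptive risk bound).** *Let $n\ge p\ge2$. For every $\theta$, with $L=\log\{n(2+\|\theta\|)\}$,*
$$\mathbb E_\theta D_{\rm KL}(f_\theta\|\widehat f)\le CL\min\left\{\frac{p^2}{n},\ (s_\theta L+\ell_\theta)\sqrt{\frac pn}\right\}.$$

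The second term comes from balancing the approximation error, roughly $s_\theta^2/r$, against the cost $pr/n$ of estimating the loadings. The proof is in Web Appendix B.

### 4.2 The Optimal Rate

Define
$$\Theta(s,B)=\{\theta:\ s_\theta\le s,\ \|\theta\|\le B,\ P_\theta(\mathcal E)\ge B^{-s}\},\qquad \psi=\min\left\{\frac{p^2}{n},\ s\sqrt{\frac pn}\right\}.$$

**Theorem 3 (Minimax risk).** *There is an absolute constant $C_0$ such that, whenever $n\ge p\ge3$, $2\le s\le p$, and $B\ge n^{C_0}$,*
$$c\,\psi\ \le\ \inf_{\widetilde f}\sup_{\theta\in\Theta(s,B)}\mathbb E_\theta D_{\rm KL}(f_\theta\|\widetilde f)\ \le\ C\,\psi\log^2B.$$
*The infimum is over all density estimators. The lower bound holds even if $P_\theta(\mathcal E)\ge1/2$ is required.*

The upper bound is immediate from Theorem 2. For the lower bound, we construct models in which a small group of taxa acts as a set of factors for the remaining taxa. The signs of the loadings cannot be recovered from $n$ observations, but most can be recovered from a constant multiple of $n$. The intervening observations must therefore be difficult to predict. Web Appendix C gives the details.

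The two terms of $\psi$ cross at $n=p^3/s^2$. Beyond this point the rate is the one obtained by counting parameters, and it does not depend on richness. In the simulations of Han et al. (2026), $p^3/s^2$ is below 50 and $n$ is at least 100, so the insensitivity they observed is consistent with Theorem 3. For bounded richness, the other regime extends from $n\asymp p$ to $n\asymp p^3$.

Theorem 3 also shows that the order $s^2/r$ in Theorem 1 cannot be improved by more than logarithmic factors, at least for factor densities with polynomially bounded parameters.

**Corollary 1 (Number of factors).** *Let $B=p^{3C_0}$ and $2\le s\le r\le cp/\log p$. There is a $\theta\in\Theta(s,B)$ such that*
$$D_{\rm KL}(f_\theta\|q)\ge \frac{cs^2}{r\log p}$$
*for every $r$-factor density $q$ with $\max\{\|m\|,\|V\|_{\rm F},1/\tau,b\}\le B$.*

## 5 Application to the Multivariate Tobit Model

The argument also applies without the sphere. In the multivariate Tobit, or rectified Gaussian, model one observes $X^+$, where $X\sim N(m,\Gamma)$ in $\mathbb R^p$.

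**Theorem 4 (Tobit risk).** *Let $n,p,s,B$ be as in Theorem 3. Consider the laws of $X^+$ with $\|m\|\le B$, $B^{-1}I_p\preceq\Gamma\preceq BI_p$, and $\mathbb ER(X^+)^2\le s^2$. Their minimax Kullback-Leibler risk lies between $c\psi$ and $C\psi\log^2B$.*

By Pinsker's inequality, $ps^2/\varepsilon^4$ observations suffice for total variation error $\varepsilon$ in this class, up to logarithms. This improves on the quadratic bounds reviewed in Section 1 when $s$ is much smaller than $\varepsilon\sqrt p$. The comparison concerns sample size only, since Wu et al. (2019) and Bhattacharyya et al. (2025) also provide polynomial-time algorithms. Web Appendix D contains the proof.

## 6 Discussion

Within the class $\Theta(s,B)$, the difficulty of recovering an RRFB distribution is governed by richness as well as by the number of parameters. Sparsity of the data does not have this effect in every model with pairwise parameters. Consider the log-linear model for presence indicators $x\in\{0,1\}^p$, with probabilities proportional to $\exp(x^\top Jx)$. Adding a large multiple of $-(\sum_jx_j-2)^2$ to the exponent shows that its closure contains every distribution on the $\binom p2$ patterns with two taxa. That model therefore needs order $p^2$ observations even at richness two. The saving in Theorem 3 comes from the latent Gaussian geometry, which limits the co-occurrence structures that the model can express.

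Several questions remain open. Our upper and lower bounds differ by a factor $\log^2B$, and we have not tried to make the constants useful at small $p$. We do not know whether $\ell_\theta$ can be removed from Theorem 2, which matters only when almost all latent mass lies in the excluded orthant. The results concern the observed distribution and give no guarantee for $A$ or $\gamma$ individually. Finally, the estimator is a mixture that need not belong to the RRFB family. It would be valuable to know whether a polynomial-time procedure can attain the same rate.

# Supplementary Materials

## Web Appendix A: Gaussian Representation and Random Sections

We repeatedly use the entropy inequality
$$\mathbb E_Q\,G\le D_{\rm KL}(Q\|P)+\log\mathbb E_P\,e^{G}.\tag{A.1}$$

### A.1 Gaussian Representation

The scalar shift in the next lemma is the saddlepoint choice of Kume and Wood (2005).

**Lemma 1.** *For every $\theta$, there are $m_0$ and $\Sigma$ such that $\phi_{m_0,\Sigma}$ is proportional to $e_\theta$ on $\mathcal S^{p-1}$ and*
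$$\|m_0\|^2+\operatorname{tr}\Sigma=1,\qquad \Sigma\succeq(p+2\|\theta\|)^{-1}I_p,\qquad \int_{\mathcal S^{p-1}}\phi_{m_0,\Sigma}\,d\sigma\ge\frac1{100}.$$

*Proof.* For $t>0$, the choices $\Sigma=(2A+tI_p)^{-1}$ and $m_0=\Sigma\gamma$ give the required proportionality. The quantity $\|m_0\|^2+\operatorname{tr}\Sigma$ is continuous in $t$ and diverges as $t\downarrow0$. It is at most $\|\gamma\|^2/t^2+p/t$, which is at most one at $t=p+\|\gamma\|$. Hence it equals one for some $t\le p+\|\gamma\|$. This gives the first two properties.

Let $X\sim N(m_0,\Sigma)$ and $D=\|X\|^2-1$, so that $\mathbb ED=0$. In an eigenbasis of $\Sigma$, with variances $v_j$ and means $m_{0j}$, the second and fourth cumulants of $D$ are
$$\kappa_2=\sum_j(2v_j^2+4m_{0j}^2v_j),\qquad \kappa_4=48\sum_j(v_j^4+4m_{0j}^2v_j^3)\le12\kappa_2^2.$$
Thus $\mathbb ED^4\le15\kappa_2^2$, and Hölder's inequality gives $(\mathbb E|D|)^2\ge\kappa_2/15$. The positive and negative parts of $D$ each have mean $\mathbb E|D|/2$. By the Cauchy-Schwarz inequality, $D$ takes each sign with probability at least $1/60$.

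The Gaussian isoperimetric inequality (Borell, 1975) implies that a set of standard Gaussian measure $u$ has boundary measure at least $\sqrt{2/\pi}\min(u,1-u)$. The same bound holds for $N(m_0,\Sigma)$, which is a 1-Lipschitz image of the standard Gaussian law because $\Sigma\preceq I_p$. Applying it to the unit ball gives the last property, since $\sqrt{2/\pi}/60>1/100$. ∎

### A.2 Random Sections

The proof below applies Itô's formula to a logarithmic partition function, a device used for spin glasses by Comets and Neveu (1995).

**Lemma 2.** *Let $h:\mathbb R^p\to(0,\infty)$ be measurable, with $\sup h\le e^H\inf h$ for some finite $H$. Let $0\preceq S\preceq I_p$ and $\tau>0$. Suppose that $V$ has $r$ independent $N(0,S)$ columns and that $U$ is uniform on $\mathcal S^{r-1}$. Then*
$$\mathbb E_V\log\frac{\mathbb E\,h(S^{1/2}\xi'+\tau\xi)}{\mathbb E_{U,\xi}\,h(VU+\tau\xi)}\le\frac{H(4H+2)}{r}\log(1+\tau^{-2}).$$

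*Proof.* For $0\le t\le1$, define
$$\Sigma_t=(1-t)S+\tau^2I_p,\qquad h_t(x)=\mathbb E\,h(x+\Sigma_t^{1/2}\xi),\qquad v_t=S^{1/2}\nabla\log h_t.$$
The vector $\zeta=\Sigma_t^{1/2}\nabla\log h_t(x)$ is the mean of $\xi$ after its law is reweighted by $h(x+\Sigma_t^{1/2}\xi)$. The reweighted law has relative density at most $e^H$. Taking $G=\zeta^\top\xi$ in (A.1) gives $\|\zeta\|^2\le H+\|\zeta\|^2/2$. Since $(1-t+\tau^2)S\preceq\Sigma_t$, it follows that
$$\|v_t(x)\|^2\le\frac{2H}{1-t+\tau^2}.\tag{A.2}$$

Let $\mathcal B_t$ be a $p\times r$ matrix of independent standard Brownian motions. Put $V_t=S^{1/2}\mathcal B_t$ and $\mathcal Z_t=\mathbb E_Uh_t(V_tU)$. Then $\mathcal Z_0$ is the numerator in the lemma, and $\mathcal Z_1$ has the law of the denominator. For each unit vector $u$, the process $V_tu$ is a Brownian motion with covariance $S$, so $h_t(V_tu)$ is a bounded martingale. Averaging its stochastic differential over $u$ gives
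$$d\mathcal Z_t=\mathcal Z_t\operatorname{tr}(J_t^\top d\mathcal B_t),\qquad J_t=\langle v_t(V_tU)U^\top\rangle_t,$$
where $\langle\cdot\rangle_t$ denotes the average over $U$ with weight $h_t(V_tU)/\mathcal Z_t\le e^H$. The matrices $J_t$ are bounded, so Itô's formula yields
$$\mathbb E\log(\mathcal Z_0/\mathcal Z_1)=\frac12\int_0^1\mathbb E\|J_t\|_{\rm F}^2\,dt.\tag{A.3}$$

For a unit vector $u$, the even moments of $\sqrt r\,u^\top U$ are no larger than those of a standard normal variable. Hence $\mathbb E\exp\{r(u^\top U)^2/4\}\le\sqrt2$, and (A.1) gives $\langle(u^\top U)^2\rangle_t\le(4H+2)/r$. Applying the Cauchy-Schwarz inequality to each row of $J_t$, we obtain
$$\|J_t\|_{\rm F}^2\le\langle\|v_t(V_tU)\|^2\rangle_t\,\frac{4H+2}{r}.$$
Substituting this bound and (A.2) into (A.3) proves the lemma. ∎

## Web Appendix B: Approximation and Upper Bounds

### B.1 Proof of Theorem 1

We construct a distribution $\rho$ on $r$-factor densities under which (3) holds on average.

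Take $m_0$ and $\Sigma$ from Lemma 1, and put $c_\theta=\int_{\mathcal E}\phi_{m_0,\Sigma}\,d\sigma$. Then $c_\theta\ge P_\theta(\mathcal E)/100$ and $\mathcal T\phi_{m_0,\Sigma}=c_\theta f_\theta$. Choose the smallest positive integers $a$ and $b$ for which
$$3\tau^2\le(p+2\|\theta\|)^{-1},\qquad \eta\le P_\theta(\mathcal E)/(100r).$$
These choices satisfy $\log(1/\tau)\le C\Lambda$ and $\log(1/\eta)\le\ell_\theta+\log(200r)$. The matrix $S=\Sigma-2\tau^2I_p$ satisfies $\tau^2I_p\preceq S\preceq I_p$.

Under $\rho$, let $V$ have independent $N(0,S)$ columns, and independently let $m$ be uniform on the ball of radius $\tau^2/r$ about $m_0$. On the unit sphere,
$$\left|\log\frac{\phi_{m,\Sigma}(z)}{\phi_{m_0,\Sigma}(z)}\right|=\left|(m-m_0)^\top\Sigma^{-1}\Big(z-\frac{m+m_0}2\Big)\right|\le\frac1r.\tag{B.1}$$

Fix $m$ and a composition $y$ of richness $k$, and define
$$h^y(x)=\mathcal T\phi_{m+x,\tau^2I}(y)+\eta g(y).$$
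We first bound the range of $h^y$. A face of richness $k$ has area equal to $k$ times the volume of an orthant of the unit ball in $\mathbb R^k$, and hence at most $k$. Therefore $g(y)\ge p^{-k-2}\ge p^{-3k}$.

The subspace $F_y$ has codimension $k-1$. On it, $\phi_{m+x,\tau^2I}\le\tau^{-(k-1)}\chi$, where $\chi$ is a Gaussian density on $F_y$ with covariance $\tau^2I$. The divergence theorem in $F_y$ gives
$$\int\chi\,d\nu_y\le\int_{\|z\|\le1}\operatorname{div}\{z\chi(z)\}\,dz\le p+\int\|\nabla\chi\|\le\frac{2p}{\tau}.$$
Consequently $\sup h^y/\inf h^y\le1+2p\,\tau^{-k}p^{3k}/\eta\le e^{H_y}$, where
$$H_y=6R(y)\log(p/\tau)+\log(1/\eta).\tag{B.2}$$

The numerator of (2) is $\mathbb E_{U,\xi}h^y(VU+\tau\xi)$. By (B.1),
$$\mathbb E\,h^y(S^{1/2}\xi'+\tau\xi)=\mathcal T\phi_{m,\Sigma}(y)+\eta g(y)\ge e^{-1/r}c_\theta f_\theta(y).$$
Lemma 2 therefore gives
$$\mathbb E_V\log\frac{c_\theta f_\theta(y)}{\mathcal T\varphi(y)+\eta g(y)}\le\frac1r+\frac{H_y(4H_y+2)}{r}\log(1+\tau^{-2}).$$

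For the denominator of (2), note that $VU\sim N(0,S)$, so $\mathbb E_V\varphi=\phi_{m,\Sigma}$. Jensen's inequality, (B.1), and $\eta\le c_\theta/r$ give
$$\mathbb E_V\log\frac{\int_{\mathcal E}\varphi\,d\sigma+\eta}{c_\theta}\le\log(e^{1/r}+1/r)\le\frac2r.$$
Add the last two inequalities and integrate over $y\sim f_\theta$ and over $m$. By (B.2),
$$\int D_{\rm KL}(f_\theta\|q)\,d\rho\le\frac{C\Lambda(s_\theta\Lambda+\ell_\theta+\log r)^2}{r}.\tag{B.3}$$
Some $q$ does at least as well as the average. ∎

### B.2 Proof of Theorem 2

We recall the standard bound for the averaged predictive density. For any prior $\pi$, true density $f$, and distribution $\rho$ on the prior's parameter space,
$$\mathbb ED_{\rm KL}(f\|\widehat f)\le\int D_{\rm KL}(f\|q)\,d\rho+\frac{D_{\rm KL}(\rho\|\pi)}{n+1}.\tag{B.4}$$
Indeed, convexity and the chain rule bound the left side by $(n+1)^{-1}D_{\rm KL}(f^{\otimes(n+1)}\|\int q^{\otimes(n+1)}d\pi)$. Applying (A.1) to the log-likelihood, with $Q=\rho$ and $P=\pi$, gives (B.4).

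First let $\rho$ be a point mass at a net point within $1/n$ of $\theta$, with $j=\lfloor\|\theta\|\rfloor+1$. Equation (1) implies $|\log f_\theta-\log f_{\theta'}|\le2\|\theta-\theta'\|$. The net has at most $(3nj)^{2p^2}$ points, so (B.4) is at most $Cp^2L/n$.

Next take $\rho$ from Web Appendix B.1. Each column of $V$ contributes $\frac12(\operatorname{tr}S-p-\log\det S)\le p\log(1/\tau)$ to $D_{\rm KL}(\rho\|\pi)$. Hence
$$D_{\rm KL}(\rho\|\pi)\le pr\log\frac1\tau+p\log\frac{2r}{\tau^2}+\log\frac{2}{w_rw_aw_b}\le Cpr\Lambda,$$
where the bound on $b$ uses $\ell_\theta\le2\|\theta\|+1$.

Choose $r=\lceil(s_\theta L+\ell_\theta)\sqrt{n/p}\,\rceil$. Then $\Lambda\le L$ and $\log r\le CL$. By (B.3), both terms on the right side of (B.4) are at most $CL(s_\theta L+\ell_\theta)\sqrt{p/n}$. ∎

## Web Appendix C: Lower Bounds

### C.1 A Sparse Gaussian Family

Let $n\ge d\ge2$ and $2\le s\le d+1$. We use two small absolute constants $\alpha_0$ and $\beta_0$, chosen in that order below. Set
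$$r=\min\left\{\lfloor d/2\rfloor,\ \big\lceil s\sqrt{n/d}\,\big\rceil\right\},\qquad k=d-r,\qquad \beta=\beta_0\frac{r\sqrt d}{s\sqrt n}.$$
Then $k\ge r\ge s/4$, $k\ge d/2$, and $\beta\le2\beta_0\le1/10$. Moreover,
$$\frac{kr}n\ge c\min\left\{\frac{d^2}n,\ s\sqrt{\frac dn}\right\}.\tag{C.1}$$

Let $\alpha_j=\alpha_0s/r$ for $j\le r$ and $\alpha_j=\alpha_0s/k$ for $r<j\le d$, so that $\sum_j\alpha_j=2\alpha_0s$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. If $4\alpha_0\le\phi(1)$, there are thresholds $t_j\ge1$ with $\phi(t_j)/t_j=\alpha_j$.

The unknown parameter is a $k\times r$ matrix $W$ with independent standard normal entries. Let $\omega$ be its matrix of signs. Given $W$, draw independent standard Gaussian vectors $F\in\mathbb R^r$, $\xi\in\mathbb R^k$, and $\xi'\in\mathbb R^d$, and put
$$\zeta=\big(F,\ \beta r^{-1/2}WF+\xi\big),\qquad X_j=\zeta_j/t_j-t_j+\xi'_j,\qquad O=X^+.$$
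Given $W$, the vector $X$ is Gaussian with mean $m=-(t_1,\dots,t_d)^\top$ and covariance $\Gamma\succeq I_d$. Unless conditioning is shown, expectations also average over $W$.

Given $\zeta$, the density of $X_j$ at $x>0$ is
$$\phi(t_j)\exp\{\zeta_j-t_jx-(x-\zeta_j/t_j)^2/2\}\le\alpha_je^{\zeta_j}\,t_je^{-t_jx}.\tag{C.2}$$
Define
$$\Xi=\sum_j(1+|\zeta_j|)(1+X_j)\mathbf 1\{X_j>0\}\ \ge\ R(O).$$
Given $\zeta$, its summands are independent. By (C.2), their first and second moments are at most $2\alpha_je^{2|\zeta_j|}$ and $5\alpha_je^{3|\zeta_j|}$. Conditioning on $F$ shows that $\mathbb Ee^{4|\zeta_j|}\le2e^8(1-16\beta^2)^{-1/2}$. Minkowski's inequality then gives
$$\mathbb E\,\Xi^2\le C_1\alpha_0s^2,\tag{C.3}$$
where $C_1$ does not depend on $\alpha_0$ or $\beta_0$.

Fix $\alpha_0$ with $6C_1\alpha_0\le1/400$ and $4\alpha_0\le\phi(1)$. Since $t_j^2\le2\log(d/\alpha_0)$, we also have $\mathbb E\|X\|^2\le Cd^2$. By Markov's inequality, for a suitable absolute constant $C_2$ the set
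$$\mathcal G=\{W:\ \mathbb E(\Xi^2\mid W)\le s^2/6,\ \ \mathbb E(\|X\|^2\mid W)\le C_2d^2\}$$
has probability at least $1-1/200$.

### C.2 Information About the Signs

Write $\mathsf H$ for Shannon entropy, $\mathsf h$ for binary entropy, and $I(\cdot\,;\cdot)$ for mutual information, all in nats. Let $O^n$ denote $n$ observations that are independent given $W$.

**Lemma 3.** *The constant $\beta_0$ and an even absolute constant $C_3$ can be chosen so that, with $N=C_3n$,*
$$\mathsf H(\omega\mid O^n)\ge0.59\,kr,\qquad \mathsf H(\omega\mid O^N)\le0.14\,kr.$$

*Proof.* For the first bound, we combine the log-Sobolev approach of Aras et al. (2019) with a Fisher information argument modeled on Barnes et al. (2020).

Let $f(o\mid\zeta)$ and $f_W(o)$ be the conditional densities of $O$, taken with respect to Lebesgue measure on each face of the nonnegative orthant. By the identity in (C.2), a positive coordinate contributes at most $|\zeta_j|(1+X_j)$ to $\log\{f(O\mid\zeta)/f(O\mid0)\}$. A zero coordinate contributes at most $-\log\Phi(t_j)\le2\alpha_j$.

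Let $K$ be the Kullback-Leibler divergence of the posterior of $(F,\xi)$ given $(W,O)$ from its standard Gaussian prior. Bayes' formula gives
$$0\le K\le\mathbb E(\Xi\mid W,O)+4\alpha_0s+\log\frac{f(O\mid0)}{f_W(O)}.$$
By Markov's inequality, the last term exceeds $x$ with probability at most $e^{-x}$. Together with (C.3), this shows that $\mathbb EK^2\le Cs^2$.

Let $M$ be a $k\times r$ matrix with unit Frobenius norm and singular values $\lambda_i$. Under the prior,
$$\mathbb E\exp(\xi^\top MF/2)=\prod_i(1-\lambda_i^2/4)^{-1/2}\le(3/4)^{-1/2}.$$
Applying (A.1) and maximizing over $M$ yields $\|\mathbb E(\xi F^\top\mid W,O)\|_{\rm F}\le2K+1$. Differentiating the conditional Gaussian density of $\zeta$ gives the score
$$\nabla_W\log f_W(O)=\beta r^{-1/2}\,\mathbb E(\xi F^\top\mid W,O).$$

The Gaussian log-Sobolev inequality (Gross, 1975) states that $\mathbb E\{G\log(G/\mathbb EG)\}\le\frac12\mathbb E(\|\nabla G\|^2/G)$ for smooth positive $G$. Apply it to $W\mapsto f_W(o)$ and integrate over $o$. This gives
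$$I(W;O)\le\tfrac12\mathbb E\|\nabla_W\log f_W(O)\|_{\rm F}^2\le C\beta^2s^2/r.$$
Hence $I(W;O^n)\le nI(W;O)\le C\beta_0^2kr$. Choose $\beta_0$ so that this is at most $kr/10$. The first bound follows because $\mathsf H(\omega)=kr\log2$.

For the second bound, fix $i\le r<j$ and write $w=W_{j-r,i}$, so that $\operatorname{Cov}(\zeta_i,\zeta_j\mid W)=\beta w/\sqrt r$. With probability at least $0.98$, both $|w|\ge0.01$ and $\operatorname{Var}(\zeta_j\mid W)\le2$ hold. Condition on such a $W$.

Let $I_j=\mathbf 1\{X_j>0\}$ and $G_j(x)=\Pr(I_j=1\mid\zeta_j=x)$. Then
$$G_j(x)\le\alpha_je^x,\qquad G_j'(x)=\alpha_j\exp\{x-x^2/(2t_j^2)\},$$
and the same formulas hold for $i$. Gaussian interpolation gives
$$\operatorname{Cov}(I_i,I_j\mid W)=\int_0^{\beta w/\sqrt r}\mathbb E_u\{G_i'(\zeta_i)G_j'(\zeta_j)\}\,du,$$
where $\mathbb E_u$ refers to a centered Gaussian pair with the same variances and with covariance $u$. Both variables lie in $[-3,3]$ with probability at least $2/3$, so the integrand is at least $c\alpha_i\alpha_j$. Thus the covariance has the sign of $w$ and magnitude at least $c\alpha_i\alpha_j\beta/\sqrt r$.

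If $I_j'$ comes from a second observation, then $I_i(I_j-I_j')$ is unbiased for this covariance and has second moment at most $C\alpha_i\alpha_j$. Average it over $N/2$ disjoint pairs of observations. By Chebyshev's inequality, the average has the wrong sign with probability at most
$$\frac{Cr}{N\alpha_i\alpha_j\beta^2}\le\frac{Cn}{N\alpha_0^2\beta_0^2},$$
which is at most $0.01$ for large $C_3$. Each entry of $\omega$ can therefore be recovered with error probability at most $0.03$. Fano's inequality gives $\mathsf H(\omega\mid O^N)\le kr\,\mathsf h(0.03)\le0.14\,kr$. ∎

### C.3 Embedding in the RRFB Family

Let $d=p-1$ and $n\ge p$, and fix $W\in\mathcal G$. Put $D=C_2n^2$, which bounds $\mathbb E(\|X\|^2\mid W)$ and hence both $\|m\|^2$ and $\|\Gamma\|_{\rm op}$. Let $\kappa=(C_4n)^8$ for a large absolute constant $C_4$, and define $\theta(W)$ by
$$A=\operatorname{diag}(\kappa^2\Gamma^{-1}/2,\ 0),\qquad \gamma=(\kappa\Gamma^{-1}m,\ \kappa).$$
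Writing $z=(v,u)$ with $u=z_p$, the Fisher-Bingham law is proportional to the finite measure
$$\chi(dz)=\kappa^d\phi_{m,\Gamma}(\kappa v)\,e^{-\kappa(1-u)}\,\sigma(dz).$$

On the upper hemisphere, use the coordinates $x=\kappa v/u$, for which $u=(1+\|x\|^2/\kappa^2)^{-1/2}$ and $d\sigma=\kappa^{-d}u^p\,dx$. In these coordinates $\chi$ has density $\phi_{m,\Gamma}(ux)e^{-\kappa(1-u)}u^p$.

On the cap $\|x\|\le\kappa^{1/4}$, we have $1-u\le-\log u\le\kappa^{-3/2}/2$. Since $\Gamma\succeq I_d$ and $\|m\|\le\kappa^{1/4}/4$, the logarithm of this density differs there from $\log\phi_{m,\Gamma}(x)$ by at most $3\kappa^{-1/2}$. By Markov's inequality, the Gaussian mass outside the cap is at most $D\kappa^{-1/2}$.

At a point of the sphere outside the cap, either $u\le1/2$ or $\|\kappa v\|\ge\kappa^{1/4}/2$. At such a point,
$$\frac{d\chi}{d\sigma}\le\kappa^d\max\left\{e^{-\kappa/2},\ e^{-\kappa^{1/2}/(32D)}\right\}\le\kappa^{-1}$$
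for large $C_4$. The area of the unit sphere is bounded uniformly in the dimension. It follows that $\chi$ is within $CD\kappa^{-1/2}$, in total variation, of the law of $(X,\kappa)/\|(X,\kappa)\|$.

The latter law is supported in $\mathcal E$, so normalizing $\chi$ and conditioning on $\mathcal E$ preserve the order of this error. For large $C_4$, the density $f_{\theta(W)}$ is therefore within
$$\min\{1/(200N),\ p^{-2}\}\tag{C.4}$$
in total variation of the law of $(O,\kappa)/\|(O,\kappa)\|$. This vector is a one-to-one function of $O$.

The same estimates give $P_{\theta(W)}(\mathcal E)\ge1/2$. The definition of $\mathcal G$ and (C.4) give
$$s_{\theta(W)}^2\le\mathbb E\{(1+R(O))^2\mid W\}+1\le2+s^2/2\le s^2.$$
Finally, $\|\theta(W)\|\le\kappa^2\le n^{C_0}$ for a suitable $C_0$. Thus $\theta(W)\in\Theta(s,B)$.

### C.4 Proof of Theorem 3

Only the lower bound remains. Give $W$ its Gaussian law conditioned on $\mathcal G$, and given $W$, let $Y_1,Y_2,\dots$ be independent with density $f_{\theta(W)}$. By (C.4), the joint law of $(\omega,Y^N)$ is within $0.01$ in total variation of the law in Lemma 3, after the one-to-one transformation of the observations.

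Such a perturbation changes either conditional entropy in Lemma 3 by at most
$$0.01\,kr\log2+\mathsf h(0.01)\le0.07\,kr.$$
To see this, couple the two laws and condition on the indicator that the coupled variables agree. The indicator has entropy at most $\mathsf h(0.01)$. Disagreement contributes at most $0.01\,kr\log2$, and agreement contributes the same amount under both laws. Consequently,
$$\mathsf H(\omega\mid Y^n)-\mathsf H(\omega\mid Y^N)\ge0.3\,kr.$$

The smallest Bayes risk attainable from $i$ observations is $\Delta_i=I(W;Y_{i+1}\mid Y^i)$. It is nonincreasing in $i$, because an estimator may discard observations. By the chain rule,
$$N\Delta_n\ge\sum_{i=n}^{N-1}\Delta_i=I(W;Y_{n+1},\dots,Y_N\mid Y^n)\ge\mathsf H(\omega\mid Y^n)-\mathsf H(\omega\mid Y^N).$$
The minimax risk is at least $\Delta_n\ge0.3\,kr/(C_3n)$, which is at least $c\psi$ by (C.1). ∎

### C.5 Proof of Corollary 1

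Let $\delta$ be the supremum, over $\theta\in\Theta(s,B)$, of the smallest divergence attainable by the factor densities in the corollary. Let $p\le n\le p^3$, so that $B\ge n^{C_0}$.

For unit $z$ and $\|x\|\le2B$, the gradient of $\log\phi_{x,2\tau^2I}(z)$ with respect to $x$ has norm at most $2B^3$. Moving $(m,V)$ to a net of mesh $1/(nB^3)$ therefore changes $\log q$ by at most $C/n$. Including the choices of $a$ and $b$, the net has log-cardinality at most $Cpr\log p$. Applying (B.4) with a uniform prior on it shows that the minimax risk is at most $\delta+Cpr(\log p)/n$.

Take $n=\lceil C_5\,p(r\log p/s)^2\rceil$. The assumed range of $r$ ensures that $p\le n\le p^3/s^2$, so $\psi=s\sqrt{p/n}$. For large $C_5$, the term $Cpr(\log p)/n$ is at most half the lower bound in Theorem 3. Hence $\delta\ge cs\sqrt{p/n}\ge cs^2/(r\log p)$. ∎

## Web Appendix D: The Multivariate Tobit Model

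*Proof of Theorem 4.* For the lower bound, take $d=p$ in Web Appendix C.1. After enlarging $C_0$ if necessary, every $W\in\mathcal G$ gives a law in the stated class. The argument of Web Appendix C.4 applies with $O$ in place of $Y$.

For the upper bound, a net of $(m,\Gamma)$ with log-cardinality $Cp^2\log B$ approximates every Gaussian law in the class to divergence $1/n$. Rectification cannot increase divergence, so (B.4) gives risk at most $Cp^2(\log B)/n$.

To obtain the other term, divide the observations by $(2pB^2)^{1/2}$, which does not affect the risk. The latent law becomes $N(m_0,\Sigma)$, with $\|m_0\|^2+\operatorname{tr}\Sigma\le1$ and $\Sigma\succeq(2pB^3)^{-1}I_p$.

Now let $\mathcal T\varphi(y)$ denote the integral of $\varphi$ over the nonpositive values of the zero coordinates of $y$, with the positive coordinates held fixed. Define $g$ by choosing the richness uniformly from $\{0,\dots,p\}$, choosing the support uniformly, and drawing independent half-normal entries. Put $q=(\mathcal T\varphi+\eta g)/(1+\eta)$.

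Take the largest dyadic $\tau$ and $\eta$ with $3\tau^2\le(2pB^3)^{-1}$ and $\eta\le1/(2r)$. Define $S$, $\rho$, and $h^y$ as in Web Appendix B.1. Since $\mathcal T\phi_{x,\tau^2I}(y)\le\tau^{-R(y)}$, Lemma 2 applies with
$$H_y=C\{(R(y)+1)\log B+\log r+\|y\|^2\}.$$
The rescaling gives $\mathbb E\|X\|^4\le3$. In place of (B.1), data processing gives $D_{\rm KL}(\mathcal T\phi_{m_0,\Sigma}\|\mathcal T\phi_{m,\Sigma})\le1/r$. The denominator of $q$ contributes at most $\eta$. Hence
$$\int D_{\rm KL}(\mathcal T\phi_{m_0,\Sigma}\|q)\,d\rho\le\frac{C(s\log B+\log r)^2\log B}{r}.$$

With the first part of the prior in Section 4.1, we again have $D_{\rm KL}(\rho\|\pi)\le Cpr\log B$. Taking $r=\lceil s\sqrt{n/p}\,\log B\rceil$ in (B.4) gives risk at most $Cs\sqrt{p/n}\,\log^2B$. ∎
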